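\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\tr}{\top}
\newcommand{\qed}{\hfill $\square$}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{A Square-Root Law for the Constraint Margin of Real-Time Parallel MPC and Its Conditional Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much parallel computing time per sample is needed to keep a linear system inside box constraints, if its model predictive control (MPC) problem remains feasible with margin $r$ while disturbances move the prediction by at most $\nu \le r/16$ per sample. Time is measured by Boolean circuit depth, which permits any solver, warm start, and offline precomputation. For systems with bounded peak-to-peak gain, time $1+\nu/r^2$ suffices up to polylogarithmic factors. The main contribution is a converse. We construct sparse, stable systems of unit gain, with dimension at most quasi-polynomial in $1/r$, on which every safe controller evaluates a prescribed program of nearly $1/r$ steps on $w$ bits within $O(w\log w \cdot r/\nu)$ samples, however it has been initialized. Under the unproved assumption that long programs with small memory cannot be parallelized, controllers of polynomial size therefore cannot improve the worst-case bound $\nu/r^2$ by a polynomial factor. In this sense, the necessary margin is the square root of the ratio of drift to computing time, and warm starts have no polynomial advantage over periodic cold restarts.
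\end{abstract}

\section{Introduction}

Model predictive control (MPC)~\cite{Rawlings} enforces constraints by solving an optimization problem at every sample. For large systems, there is rarely enough time to finish this computation. Real-time schemes~\cite{Diehl,Liao} therefore perform a few iterations per sample and start from the previous result. Parallel MPC~\cite{Jiang} additionally distributes each iteration over many processors, which evaluate precomputed solution maps. The remaining error is absorbed by tightening the constraints~\cite{Rubagotti,Koehler}. In particular, Shi, Jiang, Oravec, and Houska~\cite{Shi} relate the run-time of parallel MPC to its margin $r$ through an iteration bound of order $\log(\Delta/r)/\log(1/\kappa)$. Here, $\Delta$ is the error of the warm start and $\kappa<1$ is a contraction rate. Because $\kappa$ depends on the system and may be arbitrarily close to one, this bound leaves two questions open. Which tradeoff between run-time and margin holds uniformly for large systems? And could a better algorithm, a better warm start, or more offline work improve it?

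\bigskip
\noindent
The present paper studies these questions for all digital controllers at once. Let $\nu \le r/16$ bound the effect of one disturbance on the prediction, and let $g$ be the peak-to-peak gain. Theorem~\ref{thm::upper} shows that a parallel run-time per sample of
\[
L \;\approx\; 1+\frac{g\,\nu}{r^2}
\]
suffices, up to polylogarithmic factors, as long as the MPC problem is feasible with margin $r$. The controller restarts its solver from zero periodically. Our main result, Theorem~\ref{thm::lower}, constructs systems with $g=1$ on which a small, slow change of a load forces every safe controller to carry out a long new computation. If programs with small memory are inherently sequential (Assumption~\ref{ass::seq}), the law $r \approx \sqrt{\nu/L}$ consequently has the optimal exponent among controllers of polynomial size. This is a worst-case statement about systems whose dimension grows with $1/r$. It is compatible with the logarithmic bound of~\cite{Shi} for each fixed system.

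\bigskip
\noindent
The closest work on tracking is that of Madden, Becker, and Dall'Anese~\cite{Madden}, who bound the tracking error of online first order methods from below and nearly attain their bound by solving outdated problems over long windows. Such results, like those on parallel convex optimization~\cite{Nemirovski,Diakonikolas}, restrict the access to the problem to an oracle. They do not apply to a controller that is designed offline for a known model. Without this restriction, linear programming is P-hard~\cite{Dobkin}, and Kalai, Raz, and Regev~\cite{KalaiRegev} showed that its approximation remains P-hard, under quasi-polynomial reductions, after preprocessing. These results concern a single solve and give no rate for a closed loop. Recent hardness results in control~\cite{Lofberg,Villanueva} concern offline verification. Two tools below are borrowed. The idea of preventing error growth by comparing low-degree polynomials along random lines comes from the no-signaling proofs of Kalai, Raz, and Rothblum~\cite{KalaiRothblum}. The solver is Sherman's area-convexity method~\cite{Sherman}, with the regularizer of~\cite{JST}; see also~\cite{JT}.

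\subsection*{Outline}
Section~\ref{sec::setting} introduces the control problem and reviews the solver. Section~\ref{sec::programs} encodes a program by sparse inequalities that tolerate violations nearly as large as the reciprocal of its length. Section~\ref{sec::main} proves the upper and lower run-time bounds. Section~\ref{sec::case} illustrates the law on a chain of carts.

\subsection*{Notation}
We write $\|\cdot\|$ for the maximum norm of vectors and sequences and for the induced operator norm. Absolute values of matrices and squares of vectors are taken entrywise, and $\log$ has base two. The constants in $O(\cdot)$, $\poly(\cdot)$, and $\polylog(\cdot)$ do not depend on the system. Boolean circuits have fan-in two.

\section{Real-Time Parallel MPC}
\label{sec::setting}

We consider systems of the form
\begin{equation}
\label{eq::plant}
x_{t+1} = Ax_t+Bu_t+d_t, \qquad x_0=0, \qquad d_t\in\mathbb D ,
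\end{equation}
with $n=n_x+n_u$ states and inputs in total. The constraint sets $\mathbb X\subseteq[-1,1]^{n_x}$ and $\mathbb U\subseteq[-1,1]^{n_u}$ are boxes with the origin in their interior. A gain $K$ is given for which $A_K=A+BK$ is Schur stable.

\subsection{Margins, drift, and run-time}

A \emph{plan} is a sequence $v=(v_0,\ldots,v_{N-1})$, extended by zeros. Starting from a state $x$, the inputs $u_k=Kx_k+v_k$ generate the undisturbed prediction
\[
(u_k,x_{k+1})_{k\ge0} \;=\; Hx+\mathcal Gv ,
\]
where $H$ and $\mathcal G$ are linear. The \emph{margin} $\mu(x,v)$ is the infimum of the slacks of all upper and lower bounds along this prediction. The plan is \emph{admissible} if $\mu(x,v)\ge0$. Thus,
\[
\mathcal X_r \;\defeq\; \{\, x \mid \exists v:\ \mu(x,v)\ge r \,\}
\]
is the feasible set of the MPC problem with constraints tightened by $r>0$, whatever its cost function. The horizon is assumed long enough that
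\begin{equation}
\label{eq::tail}
(1+\|K\|)\,\|A_K^k\|\le r/16 \qquad \text{for all } k\ge N .
\end{equation}

\begin{definition}
The system has \emph{gain} $g$ if $\|H\|\le g$ and $(1+\|K\|)\|\mathcal G\|\le g$. It has \emph{drift} $\nu$ if $\|d\|\le\nu$ and $\|Hd\|\le\nu$ for all $d\in\mathbb D$. It has \emph{reserve} $r$ if every trajectory of~\eqref{eq::plant} remains in $\mathcal X_r$ as long as each applied input is the first input of an admissible plan.
\end{definition}

\begin{definition}
A \emph{controller} with word length $b$ is a Boolean circuit together with an initial memory content. At each sample, the circuit reads the memory and the state, clipped to $[-2,2]$ and rounded down to multiples of $2^{-b}$. It returns an input in the same format and a new memory content. Its \emph{latency} $L$ is its depth, and its \emph{size} $S$ counts its gates, input bits, and output bits. It is \emph{safe} if $(x_t,u_t)\in\mathbb X\times\mathbb U$ for all $t$ and all disturbance sequences.
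\end{definition}

The circuit may depend on the system in an arbitrary way. Hence, the definition covers finite-precision implementations of the schemes in~\cite{Jiang,Shi}, of Newton-type methods, of explicit solution maps, and of trained neural networks. The memory can hold any warm start. The latency is the run-time per sample if all gates work in parallel.

\subsection{A parallel solver}

The next lemma is essentially due to Sherman~\cite{Sherman}. We include a proof, since a finite-precision version is needed.

\begin{lemma}
\label{lem::solver}
Let $M\in\mathbb R^{p\times n_a}$ satisfy $\|M\|\le1$ and let $0<\epsilon<1/2$. There is a circuit of size $\poly(pn_a/\epsilon)$ and depth $\epsilon^{-1}\polylog(pn_a/\epsilon)$ which, given a vector $h$ with $\|h\|\le3$ to within $\epsilon/8$, minimizes $\max_i(Ma+h)_i$ over $a\in[-1,1]^{n_a}$ up to an error $\epsilon$.
\end{lemma}

\textit{Proof.}
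Round $M$ towards zero to $O(\log(n_a/\epsilon))$ digits. Together with the error in $h$, this changes the objective by at most $\epsilon/4$, so it suffices to reach accuracy $\epsilon/2$ for the rounded data. Let $\mathcal Z$ be the product of $[-1,1]^{n_a}$ and the unit simplex in $\mathbb R^p$. For $(a,\lambda)\in\mathcal Z$, set
\[
\Gamma(a,\lambda)\defeq(M^\tr\lambda,\,-Ma-h),\qquad
\phi(a,\lambda)\defeq\lambda^\tr|M|a^2+24\sum_i\lambda_i\ln\lambda_i .
\]
The range of $\phi$ has length at most $\Theta=1+24\ln p$. We first show that all $\zeta,\zeta',\zeta''\in\mathcal Z$ with mean $\bar\zeta$ satisfy
\begin{equation}
\label{eq::area}
\langle\Gamma(\zeta')-\Gamma(\zeta),\zeta'-\zeta''\rangle
\le\phi(\zeta)+\phi(\zeta')+\phi(\zeta'')-3\phi(\bar\zeta).
\end{equation}
Fix $i,j$, and let $\alpha,\gamma\in\mathbb R^3$ be the deviations of the three values of $a_j$ and $\lambda_i$ from their means. The coefficient of $M_{ij}$ on the left has modulus $|\det[\mathbf 1,\alpha,\gamma]|\le2\|\alpha\|_2\|\gamma\|_2$. It vanishes if $\bar\lambda_i=0$, so let $\bar\lambda_i>0$. For the function $\lambda_ia_j^2$, the difference on the right equals
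\[
\bar\lambda_i\|\alpha\|_2^2+\sum_{l=1}^3\gamma_l\alpha_l(\alpha_l+2\bar a_j)
\;\ge\;\bar\lambda_i\|\alpha\|_2^2-2\|\alpha\|_2\|\gamma\|_2 .
\]
For $24\lambda_i\ln\lambda_i$, it is at least $4\|\gamma\|_2^2/\bar\lambda_i$, because the second derivative is at least $8/\bar\lambda_i$ on $(0,3\bar\lambda_i]$. The two bounds add up to at least $2\|\alpha\|_2\|\gamma\|_2$. Summing with weights $|M_{ij}|$ and using $\|M\|\le1$ gives~\eqref{eq::area}.

Start with $\theta_0=0$ and write $\Psi_m=\langle\theta_m,\cdot\rangle+\phi$. Let $\zeta_m$ minimize $\Psi_m$ and let $\zeta_m'$ minimize $\Psi_m+\langle\Gamma(\zeta_m),\cdot\rangle$ over $\mathcal Z$, both up to an error $\delta=\epsilon/8$. Set $\theta_{m+1}=\theta_m+\frac12\Gamma(\zeta_m')$. For every $\zeta\in\mathcal Z$, these choices and~\eqref{eq::area} yield
\begin{align*}
\Psi_m(\zeta)-\Psi_m(\zeta_m')&\ge\langle\Gamma(\zeta_m),\zeta_m'-\zeta\rangle-\delta,\\
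\Psi_m(\zeta)+\Psi_m(\zeta_m')&\ge2\min\Psi_m+\langle\Gamma(\zeta_m')-\Gamma(\zeta_m),\zeta_m'-\zeta\rangle-\delta .
\end{align*}
Their sum implies $\min\Psi_{m+1}\ge\min\Psi_m+\frac12\langle\Gamma(\zeta_m'),\zeta_m'\rangle-\delta$. Hence,
\[
\frac1{\overline m}\sum_{m<\overline m}\langle\Gamma(\zeta_m'),\zeta_m'-\zeta\rangle\le\frac{2\Theta}{\overline m}+2\delta .
\]
For $\zeta=(a,\lambda)$, the left side equals $\lambda^\tr(M\bar a+h)-\bar\lambda^\tr(Ma+h)$, where $(\bar a,\bar\lambda)$ now denotes the mean of the $\zeta_m'$. Thus, $\bar a$ is $\epsilon/2$-optimal if $\overline m$ is the first power of two above $8\Theta/\epsilon$.

It remains to minimize $\langle(\theta^a,\theta^\lambda),\cdot\rangle+\phi$. A minimizer is optimal in each of its two blocks, that is,
\[
\lambda_i\propto\exp\left(-\frac{(\theta^\lambda+|M|a^2)_i}{24}\right),\qquad
a_j=\operatorname{clip}_{[-1,1]}\left(\frac{-\theta^a_j}{2(|M|^\tr\lambda)_j}\right).
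\]
For zero columns of $M$, we have $\theta^a_j=0$ and take $a_j=0$. A change of size $e$ in $a$ changes each $\ln\lambda_i$, and hence each $\ln(|M|^\tr\lambda)_j$, by at most $e/6$. The second formula is $1$-Lipschitz in the latter logarithm. The composition of the two formulas is therefore a contraction with factor $1/6$. Since $\|(\theta^a,\theta^\lambda)\|=O(\overline m)$, accuracy $\delta$ is reached after $O(\log(pn_a/\epsilon))$ repetitions and a final rounding into $\mathcal Z$. Moreover, $\lambda_i\ge e^{-O(\overline m)}/p$, so polynomially many digits suffice. Sums, products, quotients, and these exponentials can then be evaluated in polynomial size and polylogarithmic depth~\cite{Beame,Reif}.\qed

\section{Sequential Programs and Feasibility}
\label{sec::programs}

A \emph{program} with $w\ge2$ bits and $s>w$ steps maps an input $z\in\{0,1\}^w$ to a bit $F(z)$. Its memory $X\in\{0,1\}^w$ starts at zero. Step $j$ reads a value $\omega$ and adds $\varphi_j(\omega)\in\{0,1\}$ modulo two to a prescribed memory bit. The steps $j\le w$ load the input: they read $\omega=z_j$ and add it to bit $j$. Every later step reads two prescribed memory bits, $\omega\in\{0,1\}^2$, and has an arbitrary function $\varphi_j$. The output is the value of $\varphi_s$ in the last step. We denote by $X_j$ the memory before step $j$ and by $\omega_j$ the value read there, and we set
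\[
\Lambda\;\defeq\;\log s\cdot\log(2+w/\log s)\;=\;O(\log^2s).
\]

\subsection{Polynomial fingerprints}

If a program is encoded with one variable per gate, a constraint violation can double at each step. The admissible margin is then exponentially small. To make the violations add up instead, we follow a fingerprint of the whole memory.

Let $q=2^\ell$ be the smallest power of two with $q\ge48s^2$, and let $\mathbb F$ be the field with $q$ elements, identified additively with $\{0,1\}^\ell$. Pack the memory into registers of $\ell$ bits, indexed by $\sigma\in\{0,1\}^D\subseteq\mathbb F^D$, where $D=\max\{1,\lceil\log(w/\ell)\rceil\}$. Notice that $D\le s$ and $D\ell=O(\Lambda)$. Let $P_X$ be the multilinear polynomial on $\mathbb F^D$ whose value at each $\sigma$ is the content of that register. The map $X\mapsto P_X$ is additive. Hence, step $j$ changes $P_X$ by $\varphi_j(\omega)E_j$ for a fixed polynomial $E_j$.

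We introduce real unknowns $a_1,\ldots,a_w$ for the input, $a_0$ for the output, and $y_j(\rho,f,\omega)$ for $1\le j\le s$, $\rho\in\mathbb F^D$, $f\in\mathbb F$, and each value $\omega$ of the type read in step $j$. With $[\alpha]_1=\alpha$ and $[\alpha]_0=1-\alpha$, we impose, for all values of the free indices,
\begin{subequations}
\label{eq::system}
\begin{align}
1&\le\sum_\omega y_1(\rho,0,\omega), \label{eq::start}\\
y_j(\rho,f,\omega)&\le\sum_{\omega'}y_{j+1}\big(\rho,f+\varphi_j(\omega)E_j(\rho),\omega'\big) &&(j<s), \label{eq::flow}\\
y_j(\rho,f,\omega)&\le[a_j]_\omega &&(j\le w), \label{eq::in}\\
y_s(\rho,f,\omega)&\le[a_0]_{\varphi_s(\omega)} . \label{eq::out}
\end{align}
Finally, let $j>w$, let $X$ be any memory content in which one of the bits read in step $j$ differs from the corresponding entry of $\omega$, and let $\sigma$ be the register of that bit. For every $\rho$, we require
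\begin{equation}
\label{eq::line}
\frac1q\sum_{\tau\in\mathbb F\setminus\{0\}}y_j\big(\sigma+\tau\rho,\,P_X(\sigma+\tau\rho),\,\omega\big)\le\frac Dq .
\end{equation}
\end{subequations}
This inequality depends on $X$ only through a polynomial in $\tau$ of degree at most $D$. Thus, there are at most $8sq^{2D+1}$ distinct inequalities~\eqref{eq::line}, and the whole system has $q^{O(D)}=2^{O(\Lambda)}$ terms.

\begin{lemma}
\label{lem::core}
Let $z\in\{0,1\}^w$. System~\eqref{eq::system} has a solution with entries in $\{0,1\}$ and $(a_1,\ldots,a_w)=z$. Conversely, suppose that a real vector violates each inequality by at most $e=1/(64s)$ and satisfies $|a_j-z_j|\le1/(16w)$ for $1\le j\le w$. Then $[a_0]_{F(z)}>1/2$.
\end{lemma}

\textit{Proof.}
For the first statement, set $a_0=F(z)$, and set $y_j(\rho,f,\omega)=1$ if $(f,\omega)=(P_{X_j}(\rho),\omega_j)$ and zero otherwise. Then~\eqref{eq::start}--\eqref{eq::out} hold. A term of~\eqref{eq::line} can be nonzero only if $\omega=\omega_j$. In this case, $X$ and $X_j$ differ in register $\sigma$. The polynomial $\tau\mapsto(P_X-P_{X_j})(\sigma+\tau\rho)$ is therefore nonzero at $\tau=0$ and has at most $D$ roots. This proves~\eqref{eq::line}.

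For the converse, consider the averages along the true run on input $z$,
\[
Y_j(\omega)\;\defeq\;q^{-D}\sum_\rho y_j\big(\rho,P_{X_j}(\rho),\omega\big).
\]
Let $\omega\ne\omega_j$. For $j\le w$, \eqref{eq::in} gives $Y_j(\omega)\le e+1/(16w)$. For $j>w$, we take $X=X_j$ in~\eqref{eq::line} and average over $\rho$. Since $\rho\mapsto\sigma+\tau\rho$ is a bijection for each $\tau\ne0$, the left side becomes $(1-1/q)Y_j(\omega)$. Consequently, $Y_j(\omega)\le2(e+D/q)$.

Next, averaging~\eqref{eq::start} and~\eqref{eq::flow} along the true run yields
\[
Y_j(\omega_j)\;\ge\;Y_{j-1}(\omega_{j-1})-e-\sum_{\omega\ne\omega_j}Y_j(\omega),
\]
with the convention $Y_0(\omega_0)=1$. The sum has one term for $j\le w$ and three terms otherwise. Adding these inequalities and using~\eqref{eq::out}, we find
\[
[a_0]_{F(z)}\;\ge\;Y_s(\omega_s)-e\;\ge\;1-8se-\frac1{16}-\frac{6sD}q\;\ge\;\frac{11}{16}.
\]
This completes the proof.\qed

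\subsection{Sparse constraints}

\begin{lemma}
\label{lem::sparse}
For each program, there are a number $\varepsilon>0$ with $1/\varepsilon=O(s\Lambda)$ and a system $Ga\le c$ with $2^{O(\Lambda)}$ inequalities and unknowns $a=(a_0,a_1,\ldots)$ such that the following holds.
\begin{enumerate}
\item The entries of $G$ are in $\{0,\pm\frac12,\pm1\}$. Each row has at most five, and each column at most six, nonzero entries.
\item For every $\hat z\in[0,1]^w$, there is a solution $a(\hat z)$ with entries in $[0,1]$ and $(a_1,\ldots,a_w)=\hat z$.
\item If $z\in\{0,1\}^w$, $Ga\le c+\varepsilon\mathbf 1$, and $|a_j-z_j|\le1/(16w)$ for $1\le j\le w$, then $F(z)=1$ if and only if $a_0>1/2$.
\end{enumerate}
\end{lemma}

\textit{Proof.}
Choose $\ell'=O(\Lambda)$ such that $\ell'\ge\ell$ and~\eqref{eq::system} has at most $2^{\ell'}$ terms. Make each unknown the root of a binary tree of depth $\ell'$ of new unknowns, and require each child to equal its parent. Replace the occurrences of the original unknown by distinct leaves. Next, replace the left side of each inequality~\eqref{eq::line} by the root of a binary tree of depth $\ell$, in which every node is required to equal the mean of its children. Its leaves are the $q-1$ copies occurring in the sum and one zero. Write each equation as two inequalities. No unknown takes part in more than three relations, which gives the first statement.

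The solutions from Lemma~\ref{lem::core} extend to the new unknowns with values in $[0,1]$. Their convex combinations prove the second statement.

If all violations are at most $\varepsilon$, each copy is within $\ell'\varepsilon$ of its original, and the root of each averaging tree is within $\ell\varepsilon$ of the mean of its leaves. As~\eqref{eq::start}--\eqref{eq::out} contain at most five unknowns each, the original unknowns violate~\eqref{eq::system} by at most $6\ell'\varepsilon$. Thus, Lemma~\ref{lem::core} applies with $\varepsilon=1/(384s\ell')$.\qed

\section{Run-Time Guarantees and Their Limits}
\label{sec::main}

\subsection{Parallel MPC with periodic restarts}

Disturbances need about $r/\nu$ samples to use up the margin. Algorithm~\ref{alg::mpc} spreads one cold solve over such a window. As in advanced-step MPC~\cite{Zavala}, the problem is posed for the state that is predicted for the end of the computation.

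\begin{algorithm}[htbp]
\small
\caption{Parallel MPC with periodic restarts.}
\label{alg::mpc}
\textbf{Initialization:} Set $v=0$ and $T=\min\{\lfloor r/(16\nu)\rfloor,\lceil g/r\rceil\}$.

\textbf{Online,} at sample $t$:
\begin{enumerate}
\item If $t$ is a multiple of $T$:
\begin{enumerate}
\item If $t>0$, replace $v$ by the result of the solve started at time $t-T$.
\item Predict the state $\tilde x$ at time $t+T$ under the plan $v$.
\item Start to maximize the margin from $\tilde x$ over the first $2N$ stages, among all plans of norm at most $1+\|K\|$, to accuracy $r/16$.
\end{enumerate}
\item Advance the solver by a fraction $1/T$ of its depth.
\item Apply $u_t=Kx_t+v_0$ and set $v\leftarrow(v_1,\ldots,v_{N-1},0)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm::upper}
Let the system have gain $g$ and drift $0<\nu\le r/16$, and let~\eqref{eq::tail} hold. Then Algorithm~\ref{alg::mpc} is implemented by a controller of size $\poly(nNg/r)$ and latency
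\[
L\;\le\;\left(1+\frac{g\nu}{r^2}\right)\polylog(nNg/r)
\]
with the following property. If $x_0,\ldots,x_t\in\mathcal X_r$, then $u_t$ is the first input of a plan with margin at least $r/2$, and $x_{t+1}\in\mathbb X$. In particular, the controller is safe if the system has reserve $r$.
\end{theorem}

\textit{Proof.}
We first disregard rounding outside the solver. Shifting a plan only removes a stage from its prediction, and a disturbance changes the prediction by at most $\nu$. Hence, the margin of the stored plan decreases by at most $\nu$ per sample. Because $x_0\in\mathcal X_r$ and all predictions tend to zero, the origin has slack at least $r$ in all constraints. The zero plan thus keeps a margin of at least $r-T\nu$ during the first window.

We proceed by induction. Let $t>0$ be a multiple of $T$ and let $\tilde x$ be the prediction for this time, so that $x_t,\tilde x\in\mathbb X$. The difference $x_t-\tilde x$ is a sum of $T$ vectors $A_K^id$ with $d\in\mathbb D$. Since $HA_K^id$ is a tail of $Hd$, all plans satisfy
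\begin{equation}
\label{eq::compare}
|\mu(x_t,v)-\mu(\tilde x,v)|\le T\nu\le r/16 .
\end{equation}
A plan with margin $r$ at $x_t$ has norm at most $1+\|K\|$ and margin at least $15r/16$ at $\tilde x$. Therefore, the computed plan has slack at least $7r/8$ in its first $2N$ stages. In particular, its predicted state at stage $N$ has norm at most one, and~\eqref{eq::tail} gives a slack of at least $15r/16$ in all later stages. By~\eqref{eq::compare} and the first paragraph, its margin stays at least $7r/8-2T\nu\ge3r/4$ throughout the next window.

Rounding the measurements, the prediction, and the inputs changes these estimates by $O(g^22^{-b})$, as the errors propagate through $K$, $H$, and $\mathcal G$. A word length $b=O(\log(g/r))$ leaves a margin of at least $r/2$. Since $\|d_t\|\le r/16$, the next state lies in $\mathbb X$.

Finally, substitute $v=(1+\|K\|)a$ and divide all constraints by $g$. Step~1(c) then has the form in Lemma~\ref{lem::solver}, with $\epsilon=r/(16g)$. Cut its circuit into $T$ slices of equal depth and store the values between the slices in memory. All other operations are shifts and products with precomputed matrices, which have polylogarithmic depth. The latency bound follows from $g/(rT)=O(1+g\nu/r^2)$.\qed

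\begin{remark}
The proof uses only that the adopted plan has margin at least $7r/8$ at $\tilde x$. Any other plan that passes this test may be adopted instead, for instance one with lower quadratic cost. We make no claim about closed-loop cost.
\end{remark}

\subsection{A lower bound for arbitrary warm starts}

Algorithm~\ref{alg::mpc} discards all iterates after each window, although the problem data have moved by only $O(r)$. The next theorem shows that a movement of order $wr$ can already force a completely new computation.

\begin{theorem}
\label{thm::lower}
There is a constant $c_0$ such that the following holds. Consider a program with $w$ bits and $s$ steps, let $0<r\le1/(c_0s\Lambda)$ and $0<\nu\le32wr$, and set
\[
T\;\defeq\;\left\lceil\frac{64wr}{\nu}\ln(32w)\right\rceil .
\]
Then there is a system~\eqref{eq::plant} with the following properties.
\begin{enumerate}
\item It has gain $1$ for $K=0$, drift $\nu$, and reserve $r$, with $n\le2^{c_0\Lambda}$ and a horizon $N=O(T\log(1/r))$ satisfying~\eqref{eq::tail}. Each row and column of $[A\ B]$ has at most eight nonzero entries, and all sides of $\mathbb X$ and $\mathbb U$ have length between $1$ and $2$. The disturbance acts on $w$ states and ranges over $[-\nu,\nu]^w$. Exact MPC satisfies the constraints for all disturbances.
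\item Fix any controller, any time $t_0$, any history up to that time, and any memory content. Then there is a circuit of
\[
\text{depth }\ T\big(L+c_0\log(b/r)\big)\qquad\text{and size }\ T\big(S+(nb/r)^{c_0}\big)
\]
which returns $F(z)$ for every $z\in\{0,1\}^w$ for which the disturbance $\nu(2z-\mathbf 1)$, held for $T$ samples from time $t_0$, leads to $x_{t_0+T+1}\in\mathbb X$.
\end{enumerate}
In particular, every safe controller yields a circuit of this depth and size that computes $F$.
\end{theorem}

\textit{Proof.}
Take $G$, $c$, and $\varepsilon$ from Lemma~\ref{lem::sparse}, and let $R$ be the power of two in $[32wr,64wr)$. For large $c_0$, we have $32r\le\varepsilon$ and $R\le1/4$. Set $\beta=1-\nu/R\in[0,1)$ and $\bar a=a(\frac12\mathbf 1)$. The system has one input for each unknown, and $\Pi$ selects the inputs with indices $1,\ldots,w$. Its state is $x=(\xi,\eta_+,\eta_-,\eta)$, with dynamics
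\begin{equation}
\label{eq::hard}
\xi^+=\beta\xi+d,\qquad \eta_\pm^+=\pm(\xi-4R\,\Pi u),\qquad \eta^+=\tfrac18Gu .
\end{equation}
All states and inputs are constrained to $[-1,1]$. In addition, we require
\begin{equation}
\label{eq::bounds}
\eta_\pm\le2r\mathbf 1\qquad\text{and}\qquad\eta\le\tfrac1{16}(c-G\bar a)+2r\mathbf 1 .
\end{equation}
Since $G\bar a\le c$, all these upper bounds are at least $2r$.

We have $AB=0$, $\|B\|\le1$, and $\|A^k\|\le\beta^{k-1}$ for $k\ge1$. Thus, the gain is $1$, the drift is $\nu$, and~\eqref{eq::tail} holds for $N=1+\lceil(R/\nu)\ln(16/r)\rceil$. Irrespective of the inputs, $\|\xi\|\le R$ holds at all times, so that
\[
\hat z(\xi)\;\defeq\;\tfrac12\mathbf 1+\frac{\xi}{2R}\;\in\;[0,1]^w .
\]
The input $u(\xi)=\frac12\big(a(\hat z(\xi))-\bar a\big)$ has norm at most $1/2$. It yields $\eta_\pm^+=0$, $\|\eta^+\|\le5/16$, and a slack of at least $2r$ in~\eqref{eq::bounds}. Consider the plan $v_k=u(\beta^k\xi)$ for $k<N$. In the later stages, we have $\eta=0$ and $\|\eta_\pm\|\le r$. The plan therefore has margin at least $r$, and the system has reserve $r$. The disturbance acts only on $\xi$, which never reaches its bounds. Hence, the first input of any admissible plan keeps the true state in $\mathbb X$. This proves the first statement.

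Now apply $d=\nu(2z-\mathbf 1)$ from time $t_0$. At each sample, the difference $\hat z(\xi)-z$ is multiplied by $\beta$. At time $t_0+T$, we thus have
\[
\|\hat z(\xi)-z\|\le\beta^T\le e^{-T\nu/R}\le\frac1{32w}.
\]
Let $u$ be the input applied at that time and set $a=\bar a+2u$. If the next state satisfies~\eqref{eq::bounds}, then
\[
\|\Pi a-\hat z(\xi)\|=\frac{\|4R\,\Pi u-\xi\|}{2R}\le\frac rR\le\frac1{32w}
\qquad\text{and}\qquad Ga\le c+32r\mathbf 1 .
\]
By Lemma~\ref{lem::sparse}, $F(z)$ is obtained by comparing one component of $u$ with a constant.

It remains to compute $u$ from $z$. Everything up to and including the controller's action at time $t_0$ is independent of $z$ and is wired in as a constant. We connect $T$ copies of the controller, for the times $t_0+1,\ldots,t_0+T$, by circuits that reproduce the measurements exactly. At each of these times, $\xi_j$ equals one of two constants, selected by $z_j$. By~\eqref{eq::hard}, every other state is a sum of at most five inputs, multiplied by signed powers of two, and possibly one such constant. These products lie on a dyadic grid with $b+O(\log(1/r))$ digits. Rounding the constants down to this grid beforehand does not alter the rounded measurement. Each measurement and the final comparison thus require depth $O(\log(b/r))$ and size $\poly(nb/r)$, which proves the second statement.\qed

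\begin{remark}
\label{rem::advice}
The second statement has two further consequences. First, it remains true if the controller receives, at each time $t$, advice that is an arbitrary function of the states up to time $t-T$, such as exact primal-dual solutions and their sensitivities. During the window, this advice does not depend on $z$. Second, the difficulty is not confined to a start-up phase. Suppose that $z$ is redrawn uniformly and independently every $T$ samples, and that no circuit of the stated depth and size agrees with $F$ on more than a fraction $\pi$ of the inputs. Conditioning on the past then shows that the constraints are violated with probability at least $1-\pi$ after \emph{every} window.
\end{remark}

\subsection{Optimality of the square-root law}

Theorem~\ref{thm::lower} is unconditional. To turn it into a numerical lower bound, one needs programs that cannot be parallelized.

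\begin{assumption}
\label{ass::seq}
For all $\delta>0$ and $C>0$, there are programs with arbitrarily many steps $s$ and $w\le s^\delta$ bits whose output is not computed by any circuit of size at most $2^{C\log^2s}$ and depth at most $s^{1-\delta}$.
\end{assumption}

This assumption is unproved. It is a worst-case version, for circuits of quasi-polynomial size, of the sequentiality of iterated squaring or hashing on which time-lock puzzles and verifiable delay functions rest~\cite{Rivest,Boneh}.

\begin{corollary}
\label{cor::optimal}
Let Assumption~\ref{ass::seq} hold, and fix $\alpha\in[1,2)$, $\epsilon\in(0,1)$, and $C>0$. Then there are systems as in Theorem~\ref{thm::lower}, with arbitrarily small reserve $r$, drift $\nu=r^\alpha/16$, and $\log n=O(\log^2(1/r))$, on which every safe controller of size at most $(nN/r)^C$ has latency
\[
L\;>\;\left(\frac{\nu}{r^2}\right)^{1-\epsilon}\log^C(nN/r).
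\]
\end{corollary}

\textit{Proof.}
Set $\delta=\epsilon(2-\alpha)/3$ and apply Theorem~\ref{thm::lower} to programs with $w\le s^\delta$, choosing $r=1/(c_0s\Lambda)$. As $s\to\infty$, we have
\[
\nu/r^2=s^{2-\alpha+o(1)},\qquad T\le s^{\alpha-1+\delta+o(1)},\qquad\log(nN/r)=O(\log^2s).
\]
Suppose that a safe controller of the given size violates the claimed bound. As $b\le S$, it yields a circuit for $F$ of size at most $2^{C'\log^2s}$, where $C'$ depends only on $C$, and of depth at most
\[
s^{\alpha-1+\delta+(2-\alpha)(1-\epsilon)+o(1)}=s^{1-2\delta+o(1)} .
\]
This is impossible for all sufficiently long programs that Assumption~\ref{ass::seq} provides for $\delta$ and $C'$.\qed

\bigskip
\noindent
Theorem~\ref{thm::upper} applies to the same systems, and for $\alpha\ge2$ it gives polylogarithmic latency. Under Assumption~\ref{ass::seq}, the optimal exponent of $1/r$ for unit gain and drift $r^\alpha/16$ is therefore $\max\{2-\alpha,0\}$, for every $\alpha\ge1$.

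\begin{remark}
An unconditional proof of Corollary~\ref{cor::optimal} would separate the non-uniform versions of P and NC, since the controller in Theorem~\ref{thm::upper} has polynomial size. In the other direction, a weaker assumption already excludes polylogarithmic latency. Every circuit is a program of proportional length with some input bits fixed to zero, and $\nu=32wr$ gives $T=O(\log w)$. If all systems in Theorem~\ref{thm::lower} had safe controllers of size $\poly(nN/r)$ and latency $\polylog(nN/r)$, all circuits of polynomial size would thus have equivalents of polylogarithmic depth.
\end{remark}

\section{Case Study}
\label{sec::case}

A chain of carts shows where the two factors of $1/r$ come from. Let $\nu\le r\le1/128$ and $R=32r$, and let the inputs $u_1,\ldots,u_{\mathsf n}$ be the positions of $\mathsf n=\lfloor1/(64r)\rfloor$ carts. A scalar load $\xi^+=(1-\nu/R)\xi+d$ with $|d|\le\nu$ acts on the first cart. The force imbalance and the deflections of the links must satisfy
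\[
|\xi-4Ru_1|\le2r\qquad\text{and}\qquad\tfrac12|u_{i+1}-u_i|\le2r .
\]
The positions $u_i=\xi/(4R)$ meet these constraints with slack $2r$.

Starting from rest, the disturbance $d=\pm\nu$ gives $\pm\xi\ge R/2$ after $T=\lceil R/\nu\rceil$ samples. The constraints then enforce
\[
\pm u_1\ge\frac7{64}\qquad\text{and}\qquad\pm u_{\mathsf n}\ge\frac7{64}-4r\mathsf n>0 .
\]
Hence, the last cart must know the sign of $d$ by that time. If information about the load advances by at most $L'$ carts per sample, it follows without further assumptions that $L'\ge(\mathsf n-1)/T$, which is of order $\nu/r^2$. One factor $1/r$ is the length of a chain that transmits a signal despite the margin. The other comes from the time $r/\nu$ in which the load uses up the margin.

A centralized controller avoids this particular obstacle by broadcasting $\xi/(4R)$. In Theorem~\ref{thm::lower}, each link is replaced by a step of a program. Bypassing the chain then amounts to parallelizing that program.

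\section{Conclusions and Outlook}

This paper has shown that a parallel run-time of $1+g\nu/r^2$ per sample, up to polylogarithmic factors, keeps a linear system inside box constraints as long as its MPC problem is feasible with margin $r\ge16\nu$ (Theorem~\ref{thm::upper}). For unit gain and under Assumption~\ref{ass::seq}, no controller of polynomial size improves this worst-case bound by a polynomial factor, regardless of warm starts and precomputation (Theorem~\ref{thm::lower} and Corollary~\ref{cor::optimal}). Under that assumption, better uniform guarantees must use structure beyond sparsity, stability, bounded gain, and strict feasibility. We have not shown that the dependence on $g$ is optimal. Moreover, our hard disturbances are constant over long windows, and it remains open whether independent noise at each sample permits a better law.

\begin{thebibliography}{99}

\bibitem{Rawlings}
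J.~Rawlings, D.~Mayne, and M.~Diehl, {\em Model Predictive Control: Theory, Computation, and Design}, 2nd ed. Nob Hill Publishing, 2017.

\bibitem{Diehl}
M.~Diehl, H.~G. Bock, and J.~Schl\"oder, ``A real-time iteration scheme for nonlinear optimization in optimal feedback control,'' {\em SIAM Journal on Control and Optimization}, vol.~43, no.~5, 2005.

\bibitem{Liao}
D.~Liao-McPherson, M.~Nicotra, and I.~Kolmanovsky, ``Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction,'' {\em Automatica}, vol.~117, 2020.

\bibitem{Jiang}
Y.~Jiang, J.~Oravec, B.~Houska, and M.~Kvasnica, ``Parallel MPC for linear systems with input constraints,'' {\em IEEE Transactions on Automatic Control}, vol.~66, no.~7, 2021.

\bibitem{Rubagotti}
M.~Rubagotti, P.~Patrinos, and A.~Bemporad, ``Stabilizing linear model predictive control under inexact numerical optimization,'' {\em IEEE Transactions on Automatic Control}, vol.~59, no.~6, 2014.

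\bibitem{Koehler}
J.~K\"ohler, M.~M\"uller, and F.~Allg\"ower, ``Distributed model predictive control---recursive feasibility under inexact dual optimization,'' {\em Automatica}, vol.~102, 2019.

\bibitem{Shi}
J.~Shi, Y.~Jiang, J.~Oravec, and B.~Houska, ``Parallel MPC for linear systems with state and input constraints,'' arXiv preprint, July 2022.

\bibitem{Madden}
L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' {\em Journal of Optimization Theory and Applications}, vol.~189, 2021.

\bibitem{Nemirovski}
A.~Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' {\em Journal of Complexity}, vol.~10, no.~4, 1994.

\bibitem{Diakonikolas}
J.~Diakonikolas and C.~Guzm\'an, ``Lower bounds for parallel and randomized convex optimization,'' arXiv:1811.01903, 2018.

\bibitem{Dobkin}
D.~Dobkin, R.~Lipton, and S.~Reiss, ``Linear programming is log-space hard for P,'' {\em Information Processing Letters}, vol.~8, no.~2, 1979.

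\bibitem{KalaiRegev}
Y.~T. Kalai, R.~Raz, and O.~Regev, ``On the space complexity of linear programming with preprocessing,'' in {\em Innovations in Theoretical Computer Science}, 2016.

\bibitem{Lofberg}
J.~L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.

\bibitem{Villanueva}
M.~E. Villanueva and B.~Houska, ``Verifying control invariance of H-polytopes is coNP-complete,'' arXiv:2610.36773, 2026.

\bibitem{KalaiRothblum}
Y.~T. Kalai, R.~Raz, and R.~Rothblum, ``How to delegate computations: The power of no-signaling proofs,'' in {\em ACM Symposium on Theory of Computing}, 2014.

\bibitem{Sherman}
J.~Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in {\em ACM Symposium on Theory of Computing}, 2017.

\bibitem{JST}
A.~Jambulapati, A.~Sidford, and K.~Tian, ``A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport,'' in {\em Advances in Neural Information Processing Systems}, 2019.

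\bibitem{JT}
A.~Jambulapati and K.~Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' arXiv:2303.15627, 2023.

\bibitem{Beame}
P.~Beame, S.~Cook, and H.~J. Hoover, ``Log depth circuits for division and related problems,'' {\em SIAM Journal on Computing}, vol.~15, no.~4, 1986.

\bibitem{Reif}
J.~Reif, ``Logarithmic depth circuits for algebraic functions,'' {\em SIAM Journal on Computing}, vol.~15, no.~1, 1986.

\bibitem{Zavala}
V.~Zavala and L.~Biegler, ``The advanced-step NMPC controller: Optimality, stability and robustness,'' {\em Automatica}, vol.~45, no.~1, 2009.

\bibitem{Rivest}
R.~Rivest, A.~Shamir, and D.~Wagner, ``Time-lock puzzles and timed-release crypto,'' technical report, MIT, 1996.

\bibitem{Boneh}
D.~Boneh, J.~Bonneau, B.~B\"unz, and B.~Fisch, ``Verifiable delay functions,'' in {\em Advances in Cryptology (CRYPTO)}, 2018.

\end{thebibliography}
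\end{document}
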